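# Independent noise turns the zonoid order of bounded random vectors into the convex order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inclusion of all zonoid regions does not imply the convex order in dimension $d\ge2$. We show that for bounded random vectors it does after one fixed noise is added. There is an explicit random vector $N_d$ such that $X+N_d\le_{cx}Y+N_d$ for every zonoid-ordered pair $X,Y$ in the unit ball of $\mathbb R^d$, the noise being independent of the pair. No strictness, symmetry or non-degeneracy is assumed. A single copy of $N_d$ serves for sums of any number of such terms. Its expected length is $O(d\log d)$. Every noise with this property has expected length at least of order $d$, and no Gaussian noise has it. Among the non-trivial weighted-mean orderings of bounded vectors with equal means, the zonoid order is the only one that independent noise can turn into the convex order.

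*Keywords:* Weighted-mean regions, Zonoid order, Convex order, Background risk, Cramér–Wold device, Ridge functions

## 1. Introduction

Let $X$ be an integrable random vector in $\mathbb R^d$. Let $r=\{r_\alpha\}_{\alpha\in I}$ be a family of continuous, increasing, convex functions on $[0,1]$ that have bounded derivatives, increase with $\alpha$, and satisfy $r_\alpha(0)=0$, $r_\alpha(1)=1$. The *weighted-mean regions* $D_\alpha(X)$ of Dyckerhoff and Mosler (2012) are the convex compacts with support functions

$$h_{D_\alpha(X)}(p)=\int_0^1Q_{p'X}(t)\,dr_\alpha(t),$$

where $Q$ denotes the quantile function. The *weighted-mean ordering* $X\preceq_rY$ means that $D_\alpha(X)\subset D_\alpha(Y)$ for all $\alpha$. The choice $r_\alpha(t)=(t-1+\alpha)_+/\alpha$, $0<\alpha\le1$, gives the zonoid regions and the *zonoid order* $\preceq_Z$. This order holds if and only if $p'X\le_{cx}p'Y$ for all $p$ (Mosler, 2002). Here $\le_{cx}$ is the convex order, which compares the expectations of all convex functions. Dyckerhoff and Mosler show that

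$$X\le_{cx}Y\quad\Longrightarrow\quad X\preceq_ZY\quad\Longrightarrow\quad X\preceq_rY,$$

and that in general neither implication can be reversed.

This limits what can be learned from central regions. They compare the risks of linear portfolios, while the convex order covers nonlinear payoffs and is equivalent to the existence of a martingale coupling (Strassen, 1965). The two orders differ for finitely supported distributions in the plane (Pinelis, 2026), and for radial distributions in every dimension $d\ge2$ (Guéant, 2026). Converses are known for special distributions. Guéant (2026) proves one for a centred Gaussian vector dominated by a mixture of two centred Gaussians. The theorem of van Handel (2025) gives one, up to a constant factor, when $Y$ is Gaussian.

We prove a converse for all bounded distributions. We construct a random vector $N_d$, depending only on the dimension, such that

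$$X\preceq_ZY\quad\Longrightarrow\quad X+N_d\le_{cx}Y+N_d \tag{1}$$

whenever $Y$ takes its values in a ball of radius one and $N_d$ is independent of $X$ and $Y$ (Theorem 1). The same noise appears on both sides, so (1) can be iterated without loss. One copy of $N_d$ orders sums of any number of bounded terms, and the dominated terms may be dependent.

The expected length of $N_d$ is $O(d\log d)$. For $d\ge2$ this is optimal up to the logarithm (Theorem 2); we do not know whether the logarithm is needed. Gaussian noise fails however large its variance (Theorem 3). On bounded vectors with equal means, no other weighted-mean ordering satisfies (1), even if the noise may depend on the pair (Theorem 4).

The closest earlier work is that of Pomatto et al. (2020). They show that two real random variables with equal means and different finite variances become ordered by second degree dominance after a suitable independent noise is added. Fritz (2020) obtains a multivariate result of this kind for first degree dominance, under strict inequalities between moment generating functions. These results rest on a strict gap, and the noise depends on it. In (1) the difference of the covariance matrices may be singular or arbitrarily ill-conditioned, and the noise may not depend on it. The main step is a division theorem for polynomials that is uniform in this matrix (Proposition 2).

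## 2. Moment differences under the zonoid order

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$, and $B$ for the closed unit ball of $\mathbb R^d$. A prime denotes transposition without conjugation. Symmetric matrices are compared in the positive semidefinite order, and $|v|_H=(v'Hv)^{1/2}$ for $H\ge0$. Throughout,

$$\ell=1+\lceil\log_2d\rceil .$$

In this section $X\preceq_ZY$, and $Y$ takes its values in $B$. Then so does $X$, because $E(p'X-1)_+\le E(p'Y-1)_+=0$ for $|p|=1$. The means of $X$ and $Y$ agree. Put

$$H=\operatorname{Cov}Y-\operatorname{Cov}X,\qquad P_k(p)=E(p'Y)^k-E(p'X)^k .$$

Thus $P_0=P_1=0$ and $P_2(p)=p'Hp\ge0$.

**Proposition 1 (Moment bound).** *For $k\ge3$ and $p\in\mathbb R^d$,*

$$|P_k(p)|\le\binom k2|p|_H^2\,|p|^{k-2}.$$

**Proof:** By homogeneity we may take $|p|=1$. The two functions $\binom k2t^2\pm t^k$ are convex on $[-1,1]$. Apply $p'X\le_{cx}p'Y$ to both. □

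We now turn this scalar inequality into a matrix inequality. The dyadic splitting in the proof is the one used for the Rademacher–Menshov inequality and for triangular truncation; see Kwapień and Pełczyński (1970).

**Proposition 2 (Division).** *Let $H\ge0$, and let $P$ be a real homogeneous polynomial of degree $k\ge3$ with $|P(p)|\le|p|_H^2|p|^{k-2}$ on $\mathbb R^d$. There is a symmetric matrix $A(p)$ of real homogeneous polynomials of degree $k-2$ such that $P(p)=p'A(p)p$ and*

$$|v'A(p)v|\le\ell\binom k2 8^k\,|v|_H^2\,|p|^{k-2},\qquad v\in\mathbb R^d,\ p\in\mathbb C^d .$$

**Proof:** After a rotation, $H$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $T$ be the symmetric $k$-linear form with $T(p,\dots,p)=P(p)$. Denote its coefficients by $T_{\mathbf i}$, where $\mathbf i=(i_1,\dots,i_k)$.

We first bound $T$ on special arguments. Let $u_1,u_2\in\mathbb R^d$ be supported on the coordinates $1,\dots,j$, and let $u_3,\dots,u_k\in\mathbb C^d$ be supported on $j,\dots,d$. We claim that

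$$|T(u_1,\dots,u_k)|\le(\sqrt2\,e)^k\,|u_1|_H\,|u_2|_H\,|u_3|\cdots|u_k| . \tag{2}$$

We may assume $\lambda_d>0$, since otherwise we can use $H+\varepsilon I$ and let $\varepsilon\to0$. Suppose that all vectors are real and non-zero. Scale them so that $|u_1|_H=|u_2|_H=\sqrt{\lambda_j}$ and $|u_3|=\dots=|u_k|=1$. By the conditions on the supports, each of the $k$ vectors then satisfies both $|u_l|\le1$ and $|u_l|_H\le\sqrt{\lambda_j}$. The polarization formula, with independent random signs $\varepsilon_l$, gives

$$|T(u_1,\dots,u_k)|=\frac1{k!}\Big|E\Big[\varepsilon_1\cdots\varepsilon_k\,P\Big(\sum_l\varepsilon_lu_l\Big)\Big]\Big|\le\frac{k^k}{k!}\lambda_j\le e^k\lambda_j .$$

For complex vectors, expand into real and imaginary parts and use $|\operatorname{Re}u|+|\operatorname{Im}u|\le\sqrt2|u|$. This proves (2).

Next we define $A$. Given $\mathbf i$, sort the positions $1,\dots,k$ by increasing value of $i_l$, breaking ties uniformly at random. Let $\omega(\mathbf i)$ be the probability that positions 1 and 2 take the first two places, in either order. The corresponding probabilities for all $\binom k2$ pairs of positions add up to one. Since $T$ is symmetric, the symmetric matrix

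$$A(p)_{i_1i_2}=\binom k2\sum_{i_3,\dots,i_k}\omega(\mathbf i)\,T_{\mathbf i}\,p_{i_3}\cdots p_{i_k}$$

therefore satisfies $p'A(p)p=P(p)$.

It remains to estimate

$$\sum_{\mathbf i}\omega(\mathbf i)\,T_{\mathbf i}\,v_{i_1}v_{i_2}p_{i_3}\cdots p_{i_k}. \tag{3}$$

Put $a=\max(i_1,i_2)$ and $b=\min(i_3,\dots,i_k)$. Then $\omega(\mathbf i)=0$ if $a>b$, and $\omega(\mathbf i)=1$ if $a<b$. Partition $\{(a,b):a\le b\}$ into rectangles $J\times J^*$ of $\ell$ generations. Generation zero consists of the sets $\{j\}\times\{j\}$. In generation $g=1,\dots,\ell-1$, the sets $J$ and $J^*$ are the left and right halves of a dyadic interval of length $2^g$, intersected with $\{1,\dots,d\}$.

Fix a non-empty rectangle. The set of $\mathbf i$ with $(a,b)\in J\times J^*$ splits into at most $2^k$ product sets, as follows. Each of $i_1,i_2$ is required to lie either in $J$ or to the left of $J$, at least one of them in $J$. Each other index is required to lie either in $J^*$ or to the right of $J^*$, at least one of them in $J^*$. The weight $\omega$ is constant on each product set. In generation zero this holds because $\omega$ depends only on which indices equal $j$.

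Apply (2) with $j=\max J$. Each product set contributes to (3) at most

$$(\sqrt2\,e)^k\,|v_J|_H\,|v|_H\,|p_{J^*}|\,|p|^{k-3}$$

in modulus, where a subscript denotes restriction to a set of coordinates. Within one generation the sets $J$ are disjoint, and so are the sets $J^*$. Hence $\sum|v_J|_H|p_{J^*}|\le|v|_H|p|$ by the Cauchy–Schwarz inequality. Summing over the generations and using $2\sqrt2\,e<8$ completes the proof. □

**Proposition 3 (Moment generating functions).** *There is an entire function $A$ on $\mathbb C^d$, with symmetric matrix values and real Taylor coefficients, such that*

$$Ee^{p'Y}-Ee^{p'X}=p'A(p)p$$

*and, for $v\in\mathbb R^d$ and $p\in\mathbb C^d$,*

$$\big|v'\big(A(p)-\tfrac12H\big)v\big|\le768\,\ell\,|p|\,e^{9|p|}\,v'Hv . \tag{4}$$

**Proof:** By Propositions 1 and 2, $P_k(p)=p'A_k(p)p$ for $k\ge3$, where

$$\frac{|v'A_k(p)v|}{k!}\le\ell\,c_k\frac{|p|^{k-2}}{(k-3)!}\,v'Hv,\qquad c_k=\frac{k(k-1)}{4(k-2)}\,8^k .$$

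Here $c_3=768$ and $c_{k+1}/c_k=8+8(k-3)/(k-1)^2\le9$. Take $A=\frac12H+\sum_{k\ge3}A_k/k!$. □

## 3. Universal noise

From now on, a noise is always independent of the vectors to which it is added.

**Definition 1.** *An integrable random vector $N$ in $\mathbb R^d$ is a* universal noise *if $X+N\le_{cx}Y+N$ for all $X,Y$ with values in $B$ and $X\preceq_ZY$.*

By translation and scaling, $RN$ then serves for all pairs in a ball of radius $R$.

The convex order of integrable vectors need only be checked on smooth convex functions with bounded first and second derivatives. Indeed, every convex function on $\mathbb R^d$ is an increasing limit of maxima of finitely many affine functions, and these can be mollified.

Let $G,\tilde G$ be standard Gaussian vectors in $\mathbb R^d$ and let $U-d$ be a standard exponential variable, all independent. Define

$$N_d=\sigma\sqrt U\,G,\qquad \Pi=\frac{G+i\tilde G}{\sigma\sqrt U},\qquad\sigma=10^6\,\ell .$$

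The vector $N_d$ is spherically symmetric, and $E|N_d|^2=\sigma^2d(d+1)$. The numerical constant has not been optimized. The purpose of the random variance is to keep $\Pi$ small conditionally on every value of $N_d$, however large.

**Proposition 4 (Conditional bound).** *Almost surely, $E[e^{\sigma|\Pi|}\mid N_d]\le136$.*

**Proof:** Condition on $N_d=x$ and put $\rho=|x|/\sigma$. The conditional density of $U$ is

$$\pi(u)=\text{const}\cdot u^{-d/2}e^{-u-\rho^2/(2u)},\qquad u\ge d .$$

Moreover $|G|/\sqrt U=\tau(U)$, where $\tau(u)=\rho/u$. Since $u\ge d\ge1$,

$$\frac{d}{du}(e^\tau\pi)=e^\tau\pi\Big(-\frac\tau u-\frac d{2u}-1+\frac{\tau^2}2\Big)\ge\frac12e^\tau\pi\,(\tau^2-2\tau-3).$$

The integral of the left side over $[d,\infty)$ is negative. Therefore

$$\int e^\tau\pi\,du\le\int e^\tau(4+2\tau-\tau^2)\,\pi\,du\le34,$$

because $e^t(4+2t-t^2)$ is maximal at $t=\sqrt6$, where it is less than 34.

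From $t\le1+t^2/4$ and Jensen's inequality we also get

$$Ee^{|\tilde G|/\sqrt d}\le e\,Ee^{\tilde G_1^2/4}=e\sqrt2<4 .$$

The claim follows from $\sigma|\Pi|\le\tau(U)+|\tilde G|/\sqrt d$ and the independence of $\tilde G$. □

**Theorem 1 (Universal noise).** *The vector $N_d$ is a universal noise. Thus, if $X\preceq_ZY$ and $Y$ takes its values in a ball of radius $R$, then*

$$X+RN_d\le_{cx}Y+RN_d .$$

**Proof:** We may assume that the ball is $B$. Let $A$ be as in Proposition 3, and let $\gamma_s$ be the density of $\sqrt s\,G$. For an entire function $a$ with $|a(p)|\le Ce^{C|p|}$, set

$$\Gamma_s[a](x)=\gamma_s(x)\,E\,a\Big(\frac xs+\frac{i\tilde G}{\sqrt s}\Big).$$

This function and its derivatives decrease rapidly. We have

$$\Gamma_s[e^{p'y}](x)=\gamma_s(x-y),\qquad\Gamma_s[p_ja]=-\partial_j\Gamma_s[a].$$

The first identity follows from $Ee^{iy'\tilde G/\sqrt s}=e^{-|y|^2/(2s)}$. In the second, Gaussian integration by parts shows that both sides equal $s^{-1}\gamma_s(x)(x_jEa-E\partial_ja)$.

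Consequently the densities of $Y+\sqrt sG$ and $X+\sqrt sG$ differ by

$$\Gamma_s[p'A(p)p]=\sum_{j,k}\partial_j\partial_k\Gamma_s[A_{jk}].$$

Let $f$ be smooth and convex with bounded first and second derivatives. Two integrations by parts give

$$Ef(Y+\sqrt sG)-Ef(X+\sqrt sG)=E\operatorname{tr}\Big[\nabla^2f(\sqrt sG)\,A\Big(\frac{G+i\tilde G}{\sqrt s}\Big)\Big].$$

Now average over $s=\sigma^2U$. Since $A(\Pi)$ is integrable by (4) and Proposition 4, we obtain

$$Ef(Y+N_d)-Ef(X+N_d)=E\operatorname{tr}\big[\nabla^2f(N_d)\,M\big],\qquad M=E[A(\Pi)\mid N_d]. \tag{5}$$

The symmetric matrix $M$ is real, because replacing $\tilde G$ by $-\tilde G$ conjugates $A(\Pi)$. From $t\le e^{t/2}$ and $\sigma\ge18$ we have $|\Pi|e^{9|\Pi|}\le\sigma^{-1}e^{\sigma|\Pi|}$. Hence (4) and Proposition 4 yield

$$\big|v'(M-\tfrac12H)v\big|\le\frac{768\cdot136\,\ell}\sigma\,v'Hv\le\frac16\,v'Hv .$$

So $M\ge H/3\ge0$ almost surely, and (5) is non-negative. □

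The noise is large compared with one term. It does not, however, have to be added again for further terms.

**Corollary 1 (Sums).** *Let $Y_1,\dots,Y_n$ be independent, each with values in a ball of radius one. Suppose that for each $k$ the conditional distribution of $X_k$ given $X_1,\dots,X_{k-1}$ is almost surely below the distribution of $Y_k$ in the zonoid order. Then $S=\sum X_k$ and $T=\sum Y_k$ satisfy*

$$S\le_{cx}S+N_d\le_{cx}T+N_d .$$

*Moreover $S$ and $T$ can be coupled so that $E\big|S-E[T\mid S]\big|^2\le\sigma^2d(d+1)$, whatever $n$ is.*

**Proof:** The first inequality is Jensen's. For the second, take the sequences $(X_k)$ and $(Y_k)$ independent of each other and put

$$W_k=X_1+\dots+X_k+Y_{k+1}+\dots+Y_n+N_d .$$

Apply Theorem 1 conditionally on $X_1,\dots,X_{k-1}$ and $Y_{k+1},\dots,Y_n$. This gives $W_k\le_{cx}W_{k-1}$, and hence $W_n\le_{cx}W_0$.

By Strassen's (1965) theorem, integrable vectors in convex order have a martingale coupling. So $S$ can be coupled with $(T,N_d)$ in such a way that $E[T+N_d\mid S]=S$. Then $S-E[T\mid S]=E[N_d\mid S]$, which gives the bound. □

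For example, $E\|S\|\le E\|T\|+E\|N_d\|$ for every norm. The leading constant is one, and the remainder depends neither on $n$ nor on the distributions.

Theorem 1 has a dual form. A *convex ridge function* is a function $x\mapsto\psi(p'x)$ with $\psi$ convex on $\mathbb R$. Call a finite signed measure $\eta$ on $B$ *admissible* if it gives a non-negative integral to every smooth convex ridge function. Such a measure has total mass zero. If $\eta\ne0$, normalizing its positive and negative parts shows that

$$\eta=c\,(P^Y-P^X)\quad\text{with } c>0\text{ and }X\preceq_ZY, \tag{6}$$

where $P^X$ denotes the distribution of $X$.

**Corollary 2 (Ridge functions).** *For every Lipschitz convex function $f$ on $\mathbb R^d$, the function $F(x)=Ef(x+N_d)$ is, on each ball of radius one, a uniform limit of finite sums of convex ridge functions.*

**Proof:** By translation it suffices to consider $B$. If the assertion failed, the Hahn–Banach theorem would give an admissible $\eta$ with $\int F\,d\eta<0$. By (6), this contradicts Theorem 1. □

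For unbounded vectors we obtain a noise that depends on the pair. The geometric series in the next proof follows Ruzsa and Székely (1988), whose result also underlies the univariate theorem of Pomatto et al. (2020).

**Proposition 5 (Unbounded vectors).** *If $X\preceq_ZY$ and $E|Y|^3<\infty$, there is an integrable $N$, depending on the pair, with $X+N\le_{cx}Y+N$.*

**Proof:** Comparing coordinates shows that $E|X|^3<\infty$. Let $\eta=P^Y-P^X$ and $H=\operatorname{Cov}Y-\operatorname{Cov}X$. The functions $t^2/2\pm\cos t$ and $t^2/2\pm\sin t$ are convex, so

$$\Big|\int e^{ip'x}\,d\eta(x)\Big|\le p'Hp,\qquad p\in\mathbb R^d. \tag{7}$$

If $H=0$, then $\eta=0$ and there is nothing to prove. Otherwise choose linear coordinates $x=(y,z)$ in which $H=\operatorname{diag}(2I,0)$; the block $z$ may be absent. By (7), the Fourier transform of $\eta$ and its gradient vanish at all points $(0,q)$. Thus $\eta$ and the vector measure $y\,\eta$ have zero $z$-marginals.

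For smooth $F$ with bounded first and second derivatives, Taylor's formula in $y$ now gives

$$\int F\,d\eta=\int\operatorname{tr}(\nabla_y^2F\,dM).$$

Here the matrix measure $M$ is the image of $(1-t)yy'\,dt\,d\eta(y,z)$, $0\le t\le1$, under $(t,y,z)\mapsto(ty,z)$. Its total mass is $I$. Its variation $|M|$, taken in the operator norm, has finite mass and finite first moment.

Choose $R$ so that the restriction $\beta$ of $|M|$ to the complement of $RB$ has mass at most $1/4$. Let $M_0$ be the restriction of $M$ to $RB$, and let $\kappa_0(x)=e^{-\varepsilon|x|}$. For small $\varepsilon>0$,

$$M_0*\kappa_0\ge\Big(\tfrac34-(e^{\varepsilon R}-1)|M|(\mathbb R^d)\Big)\kappa_0I\ge\tfrac12\kappa_0I .$$

The function $\kappa=\kappa_0*\sum_{j\ge0}(2\beta)^{*j}$ has finite integral and finite first moment, and

$$M*\kappa\ge(\tfrac12\kappa-\beta*\kappa)I=\tfrac12\kappa_0I\ge0 .$$

Let $N$ have density proportional to $\kappa$. For a convex test function $f$ as before, take $F(x)=Ef(x+N)$. Then $\int F\,d\eta$ is a positive multiple of $\int\operatorname{tr}[\nabla^2_yf\,(M*\kappa)]\,dx\ge0$. □

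## 4. Properties of universal noise

In this section we show that a universal noise cannot be much smaller than $N_d$ and cannot be Gaussian. We begin with a fact that lets us use quadratic test functions when the noise is merely integrable.

**Proposition 6 (Quadratic growth).** *Let $X,Y$ be bounded, let $N$ be integrable, and suppose that $X+N\le_{cx}Y+N$. Then $E[f(Y+N)-f(X+N)]\ge0$ for every convex $f$ with $f(x)\le C(1+|x|^2)$.*

**Proof:** Let $f_n\uparrow f$ be maxima of finitely many affine functions. Then $|f_n(x)|\le C_1(1+|x|^2)$ uniformly in $n$. By convexity, $f_n$ has Lipschitz constant at most $C_2(1+t)$ on $tB$. Hence $|f_n(Y+N)-f_n(X+N)|\le C_3(1+|N|)$, and dominated convergence applies. □

**Theorem 2 (Size).** *There is an absolute constant $c>0$ such that every universal noise in $\mathbb R^d$, $d\ge2$, satisfies $E|N|\ge cd$.*

**Proof:** In this proof $C,c_0,c_1,\delta$ are positive absolute constants. Fix a pair $X\preceq_ZY$ in the unit disc that is not in convex order (Pinelis, 2026; see also Guéant, 2026, Theorem 1). Some 1-Lipschitz convex $f$ has $Ef(X)-Ef(Y)=c_0>0$. Embedding the pair in $\mathbb R^d$ gives $2E|N|\ge c_0$. It therefore suffices to treat large $d$.

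*A cubic form.* Let $m=\lfloor d/3\rfloor$. As in Varopoulos (1974), we choose signs $\varepsilon_{ijk}$ at random to obtain a trilinear form $\sum\varepsilon_{ijk}a_ib_jc_k$ on $(\mathbb R^m)^3$ of norm at most $10\sqrt m$. To see that this is possible, take a $1/6$-net of the sphere with at most $13^m$ points. The norm is at most twice the maximum over triples from the net. By Hoeffding's inequality, this maximum exceeds $5\sqrt m$ with probability at most $2\cdot13^{3m}e^{-25m/2}<1$. Put

$$T(x)=\frac1{10\sqrt m}\sum_{i,j,k\le m}\varepsilon_{ijk}\,x_i\,x_{m+j}\,x_{2m+k}.$$

Then $|T(x)|\le|x|^3$, $|\nabla T(x)|\le3|x|^2$ and $\|\nabla^2T(x)\|\le6|x|$. Also $\Delta T=0$ and $ET(G)^2=m^2/100$.

*An admissible measure.* Fix even functions $\varphi,\psi\in C_c^\infty(-1,1)$, not depending on $d$, such that $\psi$ is a probability density and $\varphi\ge|\psi'|$. Let $\hat\varphi,\hat\psi$ be their cosine transforms. The functions $\hat\varphi(\sqrt{\zeta'\zeta})$ and $\hat\psi(\sqrt{\zeta'\zeta})$ are entire on $\mathbb C^d$ and decrease rapidly on $\mathbb R^d$. They are bounded by $Ce^{|\operatorname{Im}\zeta|}$, since $|\operatorname{Im}\sqrt{\zeta'\zeta}|\le|\operatorname{Im}\zeta|$.

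By the Paley–Wiener–Schwartz theorem, they are the Fourier transforms of smooth real radial functions $u$ and $v$ supported in $B$. All one-dimensional marginals of $u$ equal $\varphi$, and all those of $v$ equal $\psi$. Let $\eta$ have density $\Delta u+T(\nabla)v$, so that

$$\int\Phi\,d\eta=\int u\,\Delta\Phi\,dx-\int v\,T(\nabla)\Phi\,dx .$$

For $\Phi(x)=\chi(p'x)$ with $|p|=1$ and $\chi$ smooth and convex, this equals $\int\chi''(\varphi+T(p)\psi')\,dt\ge0$. So $\eta$ is admissible.

*A convex function.* Since each monomial of $T$ involves three distinct coordinates,

$$g(x):=T(x)e^{-|x|^2/2}=-E[T(G)\sin(G'x)].$$

The bounds on $T$ give $\|\nabla^2g\|\le1/\delta$ everywhere. Hence

$$f(x)=\tfrac12|x|^2+\delta R^2g(x/R),\qquad R=54\big(\sqrt d+E|N|\big),$$

is convex. Inserting the sine representation of $g$, we find

$$\int f(x+z)\,d\eta(x)=d\int\varphi\,dt+\delta I_1(z)-\frac\delta RI_2(z), \tag{8}$$

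where

$$I_1(z)=E\Big[T(G)\,|G|^2\,\hat\varphi\Big(\frac{|G|}R\Big)\sin\frac{G'z}R\Big],\qquad I_2(z)=E\Big[T(G)^2\,\hat\psi\Big(\frac{|G|}R\Big)\cos\frac{G'z}R\Big].$$

To bound $I_1(z)$ for $z\ne0$, write $G=t\theta+W$ with $\theta=z/|z|$ and $W\perp\theta$. Average over the direction of $W$. The terms that are odd in $W$ vanish, and $\Delta T=0$ gives

$$E\big[T(G)\,\big|\,t,|W|\big]=T(\theta)\Big(t^3-\frac{3t|W|^2}{d-1}\Big).$$

The other factors in $I_1$ depend only on $t$ and $|W|$. Therefore $|I_1(z)|\le Cd$.

For $I_2$, use $\hat\psi(a)\cos b\ge1-|a|-|b|$. We also use the moment inequality $(ET(G)^4)^{1/2}\le27\,ET(G)^2$, which holds for every cubic polynomial in Gaussian variables (Janson, 1997, Chapter 5). By the Cauchy–Schwarz inequality,

$$I_2(z)\ge\Big(1-\frac{27(\sqrt d+|z|)}R\Big)\frac{m^2}{100},\qquad\text{so that}\qquad EI_2(N)\ge\frac{m^2}{200}.$$

By (6) and Proposition 6, the expectation of (8) at $z=N$ is non-negative. Thus $\delta m^2/(200R)\le Cd$, which means $\sqrt d+E|N|\ge c_1d$. This proves the assertion for large $d$. □

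By scaling, a noise that serves all pairs in a ball of radius $R$ has $E|N|\ge cdR$. In particular, when $d\ge2$ no single noise serves all bounded pairs.

**Theorem 3 (Gaussian noise).** *Let $d\ge2$. Suppose that the first two coordinates $\xi_1,\xi_2$ of $N$ are independent and have finite exponential moments of all orders. Then $N$ is not universal. In particular, no Gaussian vector is a universal noise.*

**Proof:** Universality is invariant under rotations, so the second assertion follows from the first. For the first we may assume $d=2$.

For $j=-2,\dots,2$ put $y_j=j/5$ and $(b_j)=(1,-4,6,-4,1)$. Then

$$\sum_jb_je^{sy_j}=\big(2\sinh(s/10)\big)^4\ge0,\qquad s\in\mathbb R. \tag{9}$$

The function $k(t)=\sum b_j|y_j-t|$ is non-zero, has compact support, and has integral zero. The continuous function $t\mapsto Ek(t-\xi_2)$ also has integral zero. It is not identically zero, as its Fourier transform near the origin shows. Hence it is negative at some $t_0$.

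Put $h(y)=a\sqrt{(y-t_0)^2+\varepsilon^2}$ and $\chi(y)=Ee^{h(y+\xi_2)}$. The sum $\sum b_j\chi(y_j)$ vanishes at $a=0$, and for small $\varepsilon>0$ its derivative in $a$ is negative there. We can therefore fix $\varepsilon,a>0$, and then $0<\delta<1$, so that

$$\Theta:=\sum_j\big[b_j\chi(y_j)+\delta|b_j|\chi''(y_j)\big]<0 .$$

Let $S=\delta^{-1/2}$, $K=16Se^S$, $L\ge S$ and $w(x)=(1-|x|/L)_+$. For smooth $\Phi$ on $\mathbb R^2$ define

$$\Lambda(\Phi)=\int e^{-x}w(x)\sum_j\big[b_j\partial_1^2\Phi+\delta|b_j|\partial_2^2\Phi\big](x,y_j)\,dx+\frac KL\int_{-2L}^{2L}e^{-x}\partial_1^2\Phi(x,0)\,dx .$$

We claim that $\Lambda$ is non-negative on smooth convex ridge functions. This is clear for $\Phi=\psi(y)$. For $\Phi=\psi(x+sy)$,

$$\Lambda(\Phi)=\int\psi''(t)e^{-t}\Big[\sum_j(b_j+\delta s^2|b_j|)\,e^{sy_j}w(t-sy_j)+\frac KL1_{\{|t|\le2L\}}\Big]dt .$$

If $|s|\ge S$, every term is non-negative. If $|s|<S$, the sum $\sum b_je^{sy_j}w(t-sy_j)$ vanishes for $|t|>2L$. Elsewhere it differs by at most $K/L$ from $w(t)\sum b_je^{sy_j}$, which is non-negative by (9). This proves the claim.

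On the other hand, $\Lambda(e^x\chi(y))=L\Theta+4K\chi(0)$, which is negative for large $L$. Convolve $\Lambda$ with a smooth probability density of sufficiently small support. The result is a signed measure on $[-3L,3L]\times[-\frac12,\frac12]$ that is non-negative on convex ridge functions and negative on $e^x\chi(y)$. Dividing the first coordinate by $6L$ gives an admissible measure $\eta$ on $B$ with $\int e^{6Lx}\chi(y)\,d\eta<0$.

Finally, $f(x,y)=\exp(6Lx+h(y))$ is convex, and

$$Ef(x+\xi_1,y+\xi_2)=E[e^{6L\xi_1}]\,e^{6Lx}\chi(y).$$

So the pair given by (6) satisfies $Ef(X+N)>Ef(Y+N)$. □

## 5. Weighted-mean orderings

We return to general weights. The property established in Theorem 1 characterizes the zonoid order among the weighted-mean orderings.

**Theorem 4 (Characterization).** *Let $r$ be a family as in Section 1 in which some $r_\alpha$ is not the identity. Consider all pairs of bounded random vectors in $\mathbb R^d$ with $EX=EY$ and $X\preceq_rY$. The following are equivalent.*

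*(a) Every such pair satisfies $X\preceq_ZY$.*

*(b) For every such pair there is an integrable $N$ with $X+N\le_{cx}Y+N$.*

*(c) Every such pair satisfies $\operatorname{Cov}X\le\operatorname{Cov}Y$.*

*(d) Every such pair satisfies $X+W\preceq_rY+W$ for all bounded $W$ independent of the pair.*

**Proof:** Theorem 1 shows that (a) implies (b). Proposition 6, applied to $f(x)=(p'x)^2$, shows that (b) implies (c). Further, (a) implies (d), because the zonoid order is preserved by independent summands and implies $\preceq_r$.

Suppose now that (a) fails. We show that (c) and (d) fail. Weighted-mean orderings are preserved by all linear maps. So we may project a counterexample to the line, work there, and embed the result in $\mathbb R^d$ again.

For bounded real variables with equal means put

$$\Psi(t)=\int_t^1(Q_Y-Q_X)\,ds .$$

This function is Lipschitz and vanishes at 0 and 1. The zonoid order means $\Psi\ge0$. Integration by parts shows that $X\preceq_rY$ means

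$$\int\Psi(t)\,dr_\alpha'(t)\ge0\quad\text{and}\quad\int\Psi(1-t)\,dr_\alpha'(t)\ge0\qquad\text{for all }\alpha . \tag{10}$$

By assumption there is such a $\Psi$ that satisfies (10) and has $\Psi(t_0)<0$ for some $t_0\in(0,1)$. If $C$ is its Lipschitz constant, replace it by the larger function

$$\min\{Ct,\ C(1-t),\ \Psi(t_0)+C|t-t_0|\}.$$

This preserves (10), since the measures $dr'_\alpha$ are non-negative. It also preserves the values at $0$, $t_0$ and $1$. Now $-\Psi'=Q_1-Q_0$ for two increasing step functions $Q_0,Q_1$, bounded in modulus by some $M$.

For $K>0$ let $X_K$ and $Y_K$ have quantile functions $Q_0+K1_{(t_0,1)}$ and $Q_1+K1_{(t_0,1)}$. They have equal means, and $X_K\preceq_rY_K$ by (10). But

$$EY_K^2-EX_K^2=\int_0^1(Q_1^2-Q_0^2)\,dt+2K\Psi(t_0)$$

is negative for large $K$. So (c) fails.

Next let $W$ be uniform on $[0,L]$, and take $K=L+2M+1$. The lower parts of $X_K$ and $Y_K$, of probability $t_0$, remain below the upper parts after $W$ is added. For any variable $V$ with $|V|\le M$, the distribution function of $V+W$ equals $(x-EV)/L$ on $[M,L-M]$. Hence $Q_{V+W}(u)-Lu$ is bounded by $M$ and tends to $EV$ as $L\to\infty$, for $0<u<1$.

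Apply this to the lower and upper parts separately. It follows that $Q_{Y_K+W}-Q_{X_K+W}$ converges boundedly to $-\Psi(t_0)/t_0$ on $(0,t_0)$ and to $\Psi(t_0)/(1-t_0)$ on $(t_0,1)$. Therefore

$$h_{D_\alpha(Y_K+W)}(1)-h_{D_\alpha(X_K+W)}(1)\longrightarrow\Psi(t_0)\,\frac{t_0-r_\alpha(t_0)}{t_0(1-t_0)} .$$

If $r_\alpha$ is not the identity, convexity gives $r_\alpha(t_0)<t_0$, and the limit is negative. So (d) fails. □

We close with an explicit pair for the continuous ECH* regions, whose weights are $r_\alpha(t)=t^{1/\alpha}$, $0<\alpha\le1$.

**Example 1.** *Let $X$ be uniform on $\{\pm1.15,\pm2\}$ and $Y$ uniform on $\{\pm1.05,\pm2.05\}$. On the four quarters of the unit interval, $Q_Y-Q_X$ takes the values $-0.05$, $0.1$, $-0.1$, $0.05$. This is the quantile difference of the ordered pair in Example 1 of Dyckerhoff and Mosler (2012), so $X\preceq_{\mathrm{CECH}^*}Y$. Nevertheless*

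$$\operatorname{Var}X=2.66125>2.6525=\operatorname{Var}Y .$$

*By Proposition 6, no integrable noise $N$ gives $X+N\le_{cx}Y+N$.*
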